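\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\ketbra}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fS}{\mathfrak S}
\newcommand{\wH}{\widetilde H}

\title{Confidential Messages over Quantum Broadcast Channels:\\
Worst-Case Codes for Many Receivers at Finite Blocklength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

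\begin{abstract}
We consider a classical--quantum broadcast channel that carries one classical message to each of $K$ receivers, with prescribed messages hidden from prescribed coalitions. For two mutually confidential messages, Belzig, Ghosal, Salek and Smith proved an asymptotic Marton-type inner bound under average error and strong secrecy for independent uniform messages. We prove a one-shot coding theorem, for every $K$ and every such secrecy structure, that controls the maximal error and the semantic leakage. Its constants do not depend on alphabets or dimensions. For $K=2$ it gives the same rate region as theirs, with guarantees for every message pair and with explicit error and secrecy exponents. The main tool is a selection theorem: every sufficiently dense subset of a product set supports a non-signalling encoder whose message sets are smaller by only a logarithmic factor. For a fixed secrecy structure, this also converts any $n$-block code of bounded rate from average to worst-case criteria, at the cost of a constant factor in error and leakage and $\log n+O(1)$ bits per message. We deduce a regularized capacity formula and an inner bound for compound channels. For channels that deliver basis labels deterministically and leak to an arbitrary quantum environment, we obtain a single-letter capacity region when each message is hidden from all other parties jointly. If the environment is not observed and the errors and leakages are small enough, we determine this region at blocklength $n$ to within $O(\log n)$ bits.
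\end{abstract}

\section{Introduction}

A sender who addresses several receivers through one channel may have to hide each receiver's message from the others. Csisz\'ar and K\"orner solved the classical problem with one confidential message \cite{CK}. For two such messages, Liu, Mari\'c, Spasojevi\'c and Yates found an inner bound based on Marton coding \cite{LMSY}, which was later shown to hold with strong secrecy \cite{BMS}. Recently, Belzig, Ghosal, Salek and Smith \cite{BGSS} proved that the rates
\begin{equation}
 R_1<I(V_1;B_1|U)-I(V_1;V_2B_2|U),\qquad
 R_2<I(V_2;B_2|U)-I(V_2;V_1B_1|U)
 \label{eq:bgss}
\end{equation}
are achievable over classical--quantum (cq) broadcast channels. Their theorem is asymptotic, concerns two receivers, and averages error and leakage over independent uniform messages. They propose a finite-block analysis of their encoder, and conditions for a single-letter capacity formula, as further problems.

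Here we strengthen that theorem in three respects. First, our bounds hold for every message tuple, so the messages may be correlated, nonuniform, or chosen by the adversary. Second, the bounds are nonasymptotic and give a separate explicit exponent for each receiver and each adversary. Third, the number of receivers and the family of coalitions are arbitrary. We do not enlarge the first-order region \eqref{eq:bgss} for two receivers. That region is not the capacity region in general, because cq private information is nonadditive \cite{TBR}. Even without secrecy, Marton's region is now known to be suboptimal \cite{HLL}; see also \cite{SS}.

Marton coding with quantum outputs and no secrecy constraint is treated in \cite{SW,RSW}. For a single confidential message there are classical exponents \cite{HM}, one-shot quantum bounds \cite{SHF}, and compound-channel results \cite{BJS}. One-shot sharing of a single secret over a cq broadcast channel is studied in \cite{WCY}. With one message, maximal error and semantic security \cite{BTV} follow from their average versions by discarding bad messages, as explained in \cite{GCP}.

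The main difficulty is that this expurgation fails for two or more messages. The surviving tuples must form a product set, and a dense subset of $[M]^2$ need not contain a square of side larger than $O(\log M)$. Without secrecy, Willems overcame this by grouping the indices of each receiver and choosing one good pair in every cell \cite{Willems}. However, the index delivered to one receiver then depends on the other receiver's message. Choosing uniformly in the cell removes this dependence, but it also uses bad pairs. Diluting a bad pair to weight $\epsilon$ requires a cell of size $1/\epsilon$, which costs a positive rate when $\epsilon$ is exponentially small.

We resolve the conflict by letting the encoder sample from a non-signalling box \cite{Barrett} supported on the good tuples. The sender knows all inputs of the box, so this requires only private randomness. Theorem~\ref{thm:selector} shows that such a box exists with groups of logarithmic size, and it is the main technical contribution. Its proof combines random grouping with a perturbation argument for the marginal equations, similar in spirit to those used for fractional hypergraph decompositions \cite{Dukes}.

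The dense set of good tuples is produced by established methods. We obtain channel codes from random binning of a source, following \cite{RR,YAG}. Reliability rests on an inequality of Cheng and Liu \cite{CL}. Secrecy uses the interpolation argument of Dupuis \cite{Dupuis}, with the expansion over subsets developed in \cite{CW,CGB}.

Section~\ref{sec:capacity} applies the selector to arbitrary codes and treats regularization and unknown channels. Section~\ref{sec:applications} gives matching converses for a class of quantum channels that contains the deterministic examples of \cite{CaiLam,BGSS}.

\section{Notation}

We work with finite alphabets, finite-dimensional systems and binary logarithms. We write $d(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, both for states and for probability distributions. A uniform classical state is denoted by $\pi$, and $h_2$ is the binary entropy. For $S\subseteq[K]=\{1,\dots,K\}$, put $v_S=(v_i)_{i\in S}$ and $S^c=[K]\setminus S$. The subscript $-i$ stands for $\{i\}^c$.

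For a cq state $\omega^{VB}=\sum_v\ketbra v\otimes\omega_v$, the Petz and sandwiched conditional R\'enyi entropies are
\begin{align*}
 H_\alpha(V|B)&=\frac{\alpha}{1-\alpha}\log\Tr\Bigl(\sum_v\omega_v^\alpha\Bigr)^{1/\alpha},\\
 \wH_\alpha(V|B)&=\sup_{\sigma}\frac1{1-\alpha}\log\sum_v
 \Tr\bigl(\sigma^{\frac{1-\alpha}{2\alpha}}\omega_v\sigma^{\frac{1-\alpha}{2\alpha}}\bigr)^\alpha,
\end{align*}
where $\sigma$ ranges over full-rank states. At $\alpha=1$ both are defined to be $H(V|B)$. We use the following standard facts for $\frac12\le\alpha\le2$ \cite{Tomamichel}. Both entropies are additive on tensor products, continuous in the state, and continuous and nonincreasing in $\alpha$. Moreover, $H_\alpha\le\wH_\alpha$. By Dini's theorem, the convergence as $\alpha\to1$ is uniform over states of fixed dimension.

If two cq states satisfy $\omega\le\lambda\tau$, then for $0\le s\le1$ and $0\le t\le\frac12$,
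\begin{equation}
 2^{sH_{1/(1+s)}(V|B)_\omega}\le\lambda\,2^{sH_{1/(1+s)}(V|B)_\tau},\qquad
 2^{-t\wH_{1/(1-t)}(V|B)_\omega}\le\lambda\,2^{-t\wH_{1/(1-t)}(V|B)_\tau}.
 \label{eq:domination}
\end{equation}
Indeed, $x^\alpha$ is operator monotone for $\alpha\le1$, and Schatten norms are monotone on positive operators.

\section{Main result: Worst-case confidential communication over cq broadcast channels}

\subsection{Operational model}

Let $W:x\mapsto\rho_x^{B_1\cdots B_KE}$ be a cq channel. Receiver $i$ holds $B_i$, and the environment $E$ may be trivial or composite. An \emph{adversary} is a pair $(C,P)$, where $C$ is a collection of output subsystems and $\emptyset\ne P\subseteq[K]$. It observes $C$, may know the messages outside $P$, and should learn nothing about those in $P$. A \emph{secrecy structure} $\fS$ is a finite set of adversaries. By convention it always contains the adversary $(\emptyset,[K])$, which observes nothing and imposes no operational constraint.

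The principal example is \emph{mutual confidentiality}, with adversaries $(B_{-i}E,\{i\})$ for $i\in[K]$. For $K=2$ these are the adversaries of \cite{BGSS}. Noncolluding receivers are described by $(B_i,\{i\}^c)$, and an external eavesdropper by $(E,[K])$.

\begin{definition}[Code]
A code with message sizes $N_1,\dots,N_K$ assigns an input distribution to every $m\in\prod_i[N_i]$, and a POVM $\{\Lambda^{(i)}_{m_i}\}$ to every receiver. Let $\rho_m$ be the output state for $m$. The \emph{maximal errors} and \emph{semantic leakages} are
\begin{equation}
 e_i=\max_m\Tr\bigl[(I-\Lambda^{(i)}_{m_i})\rho_m^{B_i}\bigr],\qquad
 \Delta_{C,P}=\max_{m,m':\ m_{P^c}=m'_{P^c}}d(\rho_m^C,\rho_{m'}^C).
\end{equation}
An $n$-block code is a code for $W^{\otimes n}$, with adversaries $(C^n,P)$. For a channel with quantum inputs, the encoder instead assigns an arbitrary input state to each $m$.
\end{definition}

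For uniform $m$, let $\bar e_i$ be the average error. Let $\bar\Delta_{C,P}=\E_m\,d(\rho_m^C,\bar\rho^{\,C}_{m_{P^c}})$, where $\bar\rho_{m_{P^c}}$ is the average of $\rho_m$ over $m_P$. These are the error and trace-secrecy parameters of \cite{BGSS}. Clearly $\bar e_i\le e_i$ and $\bar\Delta_{C,P}\le\Delta_{C,P}$.

\begin{definition}[Achievability]
A rate tuple is \emph{worst-case achievable} if there are $n$-block codes with $\liminf n^{-1}\log N_i\ge R_i$ for which all $e_i$ and $\Delta_{C,P}$ tend to zero. It is \emph{weakly achievable} if we only require $\bar e_i\to0$ and $n^{-1}I(M_P;C^n|M_{P^c})\to0$ for independent uniform messages.
\end{definition}

In either case Fano's inequality gives $\log N_i=O(n)$. Now let the messages have any joint law. Given $m_{P^c}$, the state of $M_PC^n$ is within $\Delta=\Delta_{C,P}$ of the product of its marginals. Continuity of conditional entropy \cite{Winter} yields
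\begin{equation}
 I(M_P;C^n|M_{P^c})\le2\Delta\sum_{i\in P}\log N_i+(1+\Delta)h_2\Bigl(\frac{\Delta}{1+\Delta}\Bigr).
 \label{eq:mi}
\end{equation}
Thus worst-case achievability implies weak achievability. Exponentially small semantic leakage implies conditional strong secrecy, uniformly over message laws.

\subsection{Main result}

Fix a distribution $p(u,v,x)$, where $v=(v_1,\dots,v_K)$, and evaluate entropies on
\begin{equation}
 \omega_p=\sum_{u,v,x}p(u,v,x)\ketbra{u,v,x}\otimes\rho_x^{B_1\cdots B_KE}.
\end{equation}
The first theorem concerns a single use of an arbitrary channel.

\begin{theorem}[One-shot worst-case coding]
\label{thm:oneshot}
For every $K$ there is a constant $\kappa_K$ with the following property. Let $W$, $\fS$ and $p$ be arbitrary, and let $N_i,J_i$ be positive integers. Put $c=\kappa_K(K+|\fS|)$, $\ell=\lceil\log(2N_1\cdots N_K)\rceil$, and
\begin{align}
 \epsilon_i&=\min_{0\le s\le1}2^{-s[\log J_i-H_{1/(1+s)}(V_i|B_iU)]},\\
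 \delta_{C,P}&=\sum_{\emptyset\ne S\subseteq P}\ \min_{0\le t\le1/2}
 2^{-t[\wH_{1/(1-t)}(V_S|V_{P^c}CU)-\sum_{i\in S}\log(\ell N_iJ_i)]}.
\end{align}
If $c\,\delta_{\emptyset,[K]}\le1$, then there is a code with message sizes $N_1,\dots,N_K$ such that
\begin{equation}
 e_i\le c\,\epsilon_i\quad(i\in[K]),\qquad
 \Delta_{C,P}\le c\,\delta_{C,P}\quad((C,P)\in\fS).
\end{equation}
In addition, $e_i=0$ for every $i$ with $H(V_i|B_iU)=0$.
\end{theorem}

The bound on $e_i$ contains no covering or secrecy term, and each leakage bound involves only its own adversary. With i.i.d.\ auxiliaries, additivity turns these into single-letter bounds at finite blocklength. Auxiliaries of constant composition give the following exponents.

\begin{theorem}[Worst-case inner bound with exponents]
\label{thm:main}
Every tuple of positive rates satisfying
\begin{equation}
 \sum_{i\in S}\bigl[R_i+H(V_i|B_iU)\bigr]<H(V_S|V_{P^c}CU)
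 \qquad\text{for all }(C,P)\in\fS,\ \emptyset\ne S\subseteq P,
 \label{eq:region}
\end{equation}
is worst-case achievable, with exponentially small errors and leakages. The same holds if some rates are zero, and then \eqref{eq:region} is needed only for $S\subseteq\{i:R_i>0\}$.

More precisely, let $R_i>0$ and $r_i\ge0$ satisfy $\sum_{i\in S}(R_i+r_i)<H(V_S|U)$ for all nonempty $S\subseteq[K]$. Then one sequence of codes with $N_i=\lceil2^{nR_i}\rceil$ satisfies, for all $i$ and $(C,P)$,
\begin{align}
 \liminf_{n\to\infty}-\frac1n\log e_i
 &\ge\sup_{q,s}\Bigl\{s\bigl[r_i-H_{\frac1{1+s}}(V_i|B_iU)_{\omega_q}\bigr]-D(p\|q)\Bigr\},
 \label{eq:exp-error}\\
 \liminf_{n\to\infty}-\frac1n\log\Delta_{C,P}
 &\ge\min_{\emptyset\ne S\subseteq P}\ \sup_{q,t}\Bigl\{t\Bigl[\wH_{\frac1{1-t}}(V_S|V_{P^c}CU)_{\omega_q}
 -\sum_{i\in S}(R_i+r_i)\Bigr]-D(p\|q)\Bigr\}.
 \label{eq:exp-secrecy}
\end{align}
Here $s\in[0,1]$, $t\in[0,\frac12]$, and $q$ ranges over distributions of $(U,V,X)$.
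\end{theorem}

\begin{corollary}[Mutual confidentiality]
\label{cor:mutual}
Under mutual confidentiality, a nonnegative tuple is worst-case achievable, with exponentially small errors and leakages, if
\begin{equation}
 R_i<I(V_i;B_i|U)-I(V_i;V_{-i}B_{-i}E|U)\qquad\text{whenever }R_i>0.
 \label{eq:mutual}
\end{equation}
The union of these regions over $p$ is unchanged by requiring $|\mathcal U|\le K$ and $|\mathcal V_i|\le|\mathcal X|$.
\end{corollary}

For $K=2$ and trivial $E$, \eqref{eq:mutual} is \eqref{eq:bgss}. In view of \eqref{eq:mi}, the corollary contains the main theorem of \cite{BGSS}, with $|\mathcal U|\le2$ in place of $|\mathcal U|\le3$.

\begin{remark}[Point-to-point specialization]
Take $K=1$, no secrecy constraint, $U$ constant, $V=X$ and $R<H(X)$. Choose $q\propto p^{1+s}$ and let $r\uparrow H(X)-R$. The expression in \eqref{eq:exp-error} tends to
$-sR-\log\Tr(\sum_xp(x)\rho_x^{1/(1+s)})^{1+s}$.
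After optimization over $p$ and $s$, this is the reliability function above the critical rate \cite{Dalai,CL}.
\end{remark}

\section{Proof of the main result}

We first construct the selector and show how it turns a dense set of good index tuples into a code. We then estimate reliability and secrecy for random binning, and combine these estimates to find such a set. The last two subsections treat memoryless channels and auxiliary alphabets.

\subsection{The non-signalling selector}

\begin{definition}[Selector]
Let $\cA_1,\dots,\cA_K$ be finite sets. A \emph{non-signalling selector} with message sizes $N_1,\dots,N_K$ consists of disjoint groups $\cA_i(1),\dots,\cA_i(N_i)\subseteq\cA_i$ for each $i$, and a distribution $Q(\cdot|m)$ on $\prod_i\cA_i(m_i)$ for each $m$. We require that, for every $T\subseteq[K]$, the marginal of $a_T$ under $Q(\cdot|m)$ depends only on $m_T$.
\end{definition}

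\begin{theorem}[Non-signalling selection]
\label{thm:selector}
For every $K$ there are $\gamma_K\in(0,1)$ and a positive integer $b_K$ such that the following holds. Suppose that $|\cA_i|\ge b_K\ell N_i$ for all $i$, where $\ell=\lceil\log(2N_1\cdots N_K)\rceil$. Then every $G\subseteq\prod_i\cA_i$ of density at least $1-\gamma_K$ admits a non-signalling selector with message sizes $N_i$ and with $Q(G|m)=1$ for all $m$.
\end{theorem}

\begin{proof}
Put $\eta=2^{-K(K+1)-1}$, $\vartheta=2^{-K}\eta$ and $\gamma_K=\vartheta^K/2$. Choose $b=b_K$ so large that $2K(4b)^Ke^{-b\eta^2/2}<1$.

\emph{Step 1: clean tuples.}
For a partial tuple $a_T$, let $\psi(a_T)$ be the fraction of its completions that lie outside $G$. Call $a_S$ \emph{clean} if
\[
 \psi(a_T)\le\tfrac12\vartheta^{K-|T|}\qquad\text{for every }T\subseteq S.
\]
The empty tuple is clean, and subtuples of clean tuples are clean. Clean $K$-tuples lie in $G$, since $\psi$ takes only the values $0$ and $1$ on full tuples.

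Let $a_S$ be clean, let $j\notin S$, and draw $a_j$ uniformly from $\cA_j$. For $T\subseteq S$, the mean of $\psi(a_T,a_j)$ is $\psi(a_T)$. By Markov's inequality, $\psi(a_T,a_j)$ exceeds $\frac12\vartheta^{K-|T|-1}$ with probability at most $\vartheta$. Hence
\begin{equation}
 \Pr\{(a_S,a_j)\text{ is not clean}\}\le2^{K-1}\vartheta=\eta/2.
 \label{eq:clean}
\end{equation}

\emph{Step 2: random groups.}
Put $L=b\ell$. Independently for each $i$, choose a uniformly random injection of $[N_i]\times[L]$ into $\cA_i$. Let $\cA_i(m_i)$ be the image of $\{m_i\}\times[L]$.

Fix $j$, $m_j$, a set $S\not\ni j$, and a position in $[N_i]\times[L]$ for each $i\in S$. Condition on all injections other than the $j$th, so that these positions determine a tuple $a_S$. The group $\cA_j(m_j)$ is still a uniform $L$-subset of $\cA_j$. If $a_S$ is clean, then \eqref{eq:clean} and Hoeffding's inequality for sampling without replacement \cite{Hoeffding} show that more than $\eta L$ elements of the group give unclean extensions with probability at most $e^{-L\eta^2/2}$.

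The number of choices is at most $\sum_jN_j\prod_{i\ne j}(N_iL+1)\le K(2L)^K2^\ell$. Since $1\le\ell\le2^\ell$,
\[
 K(2L)^K2^\ell e^{-L\eta^2/2}\le\bigl[2K(4b)^Ke^{-b\eta^2/2}\bigr]^\ell<1.
\]
We can therefore fix groups with the following property. Write $\cA(m_S)=\prod_{i\in S}\cA_i(m_i)$. For every $m_S$, every clean $a_S\in\cA(m_S)$, every $j\notin S$ and every $m_j$,
\begin{equation}
 \bigl|\{a_j\in\cA_j(m_j):(a_S,a_j)\text{ is not clean}\}\bigr|\le\eta L.
 \label{eq:local}
\end{equation}

\emph{Step 3: the marginal equations in one cell.}
Fix $S\ne\emptyset$ and $m_S$. Let $\mathcal F$ be the vector space of families $r=(r_T)_{T\subsetneq S}$ of functions $r_T:\cA(m_T)\to\mathbb R$ with two properties. Each $r_T$ vanishes on unclean tuples, and averaging $r_T$ uniformly over a coordinate $j\in T$ gives $r_{T\setminus j}$. Put $\|r\|=\max_T\|r_T\|_\infty$. The maximum is attained at a set of the form $S\setminus j$.

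For a function $g$ on $\cA(m_S)$ that vanishes on unclean tuples, let $(\partial g)_T$ be its average over the coordinates in $S\setminus T$. Every extension of an unclean tuple is unclean, so $\partial g\in\mathcal F$. We claim that every $r\in\mathcal F$ has such a preimage $g$, with
\begin{equation}
 \partial g=r,\qquad\|g\|_\infty\le2^{K+1}\|r\|.
 \label{eq:solve}
\end{equation}

To see this, define
\[
 \widehat r(a_S)=\sum_{T\subsetneq S}(-1)^{|S\setminus T|+1}r_T(a_T),
 \qquad\text{so that}\qquad\|\widehat r\|_\infty\le2^K\|r\|.
\]
Average $\widehat r$ over coordinate $j$. For each $T\subsetneq S\setminus j$, the terms indexed by $T$ and $T\cup j$ cancel, and only $r_{S\setminus j}$ remains.

Let $\chi$ be the indicator of the clean tuples in $\cA(m_S)$, and define the linear map $\Phi r=\partial(\chi\widehat r\,)$ on $\mathcal F$. At a clean tuple $a_{S\setminus j}$, the value of $(r-\Phi r)_{S\setminus j}$ is the average of $(1-\chi)\widehat r$ over $a_j$. By \eqref{eq:local}, its modulus is at most $2^K\eta\|r\|\le\|r\|/2$. At an unclean tuple the value is zero. Thus $\|I-\Phi\|\le\frac12$, and $\Phi$ is invertible with $\|\Phi^{-1}\|\le2$. With $r'=\Phi^{-1}r$, the function $g=\chi\widehat{r'}$ satisfies \eqref{eq:solve}.

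\emph{Step 4: consistent densities.}
Put $z_0=0$ and $z_k=2^{K+1}(z_{k-1}+\eta)$. By induction on $|S|$, we construct a function $f_{m_S}$ on every cell $\cA(m_S)$ with three properties:
\begin{enumerate}
\item it vanishes on unclean tuples;
\item it differs from $1$ by at most $z_{|S|}$ on clean tuples;
\item its average over any coordinate $j\in S$ is $f_{m_{S\setminus j}}$.
\end{enumerate}
Start with $f_\emptyset=1$. Given $m_S$, the family $r=(f_{m_T})_{T\subsetneq S}-\partial\chi$ lies in $\mathcal F$. By \eqref{eq:local} and the induction hypothesis, $\|r\|\le z_{|S|-1}+\eta$. Take $g$ from \eqref{eq:solve}. Then $f_{m_S}=\chi+g$ has all three properties.

Finally, $z_K=\eta\sum_{k=1}^K2^{k(K+1)}\le2\eta\,2^{K(K+1)}=1$, so every $f_m$ is nonnegative. Set $Q(a|m)=L^{-K}f_m(a)$. Its marginal on $T$ is $L^{-|T|}f_{m_T}$, which depends only on $m_T$. The case $T=\emptyset$ shows that it is normalized. Its support consists of clean tuples and therefore lies in $G$.
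\end{proof}

\begin{remark}[The logarithmic factor is necessary]
The factor $\ell$ in Theorem~\ref{thm:selector} has the right order already for $K=2$. Fix $\gamma\in(0,1)$ and form $G$ by deleting each element of $[M]^2$ independently with probability $\gamma/2$. Put $L=\log M/(4\log(2/\gamma))$ and $N=\lceil M/L\rceil$.

In a selector with sizes $(N,N)$, at least $N/2$ column groups have at most $2L$ elements. By the non-signalling condition, at least $N$ rows meet $G$ in each of these groups. For fixed rows and groups, this has probability at most $(1-M^{-1/2})^{N^2/2}$. There are at most $2^M(M+1)^M$ choices. Hence, with probability tending to one, $G$ has density at least $1-\gamma$ and supports no such selector.
\end{remark}

\begin{lemma}[From good tuples to a code]
\label{lem:compose}
Let $\cA_i$, $N_i$ and $G$ be as in Theorem~\ref{thm:selector}. Give receiver $i$ a POVM with outcomes in $\cA_i$, and fix states $\theta^{C,P}_{a_{P^c}}$ for each adversary. Suppose that every $a\in G$ has a possibly random channel input, with output $\rho_a$, such that receiver $i$ obtains $a_i$ with probability at least $1-\epsilon_i'$ and $d(\rho_a^C,\theta^{C,P}_{a_{P^c}})\le\delta'_{C,P}$. Then there is a code with sizes $N_i$, $e_i\le\epsilon_i'$ and $\Delta_{C,P}\le2\delta'_{C,P}$.
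\end{lemma}

\begin{proof}
To send $m$, draw $a$ from $Q(\cdot|m)$ and use its input. Receiver $i$ reports the group that contains its outcome, or an arbitrary message if there is none. This gives the error bound. By convexity, $\rho_m^C$ is within $\delta'_{C,P}$ of $\sum_aQ(a|m)\theta^{C,P}_{a_{P^c}}$. The latter state depends only on $m_{P^c}$, so the triangle inequality gives the leakage bound.
\end{proof}

\subsection{Reliability}

For $0\le Y\le X$, put $\mathsf D_X(Y)=\int_0^\infty(X+\lambda)^{-1}Y(X+\lambda)^{-1}d\lambda$. This operator is positive and additive in $Y$, and $\mathsf D_X(X)$ is the support projector of $X$. The tilting inequality of Cheng and Liu \cite[Proposition~2.3]{CL} states that
\begin{equation}
 \Tr\bigl[A\,\mathsf D_{A^\alpha+B^\alpha}(B^\alpha)\bigr]\le c_\alpha\Tr[A^\alpha B^{1-\alpha}]
 \qquad(A,B\ge0,\ \tfrac12\le\alpha\le1),
 \label{eq:tilting}
\end{equation}
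with $c_\alpha<1.102$. The next lemma is their compression bound. We recall the derivation because we need it as an average over random functions.

\begin{lemma}[Decoding from a random bin]
\label{lem:reliability}
Let $\omega^{VB}$ be a cq state and let $f:\mathcal V\to[J]$ be a uniformly random function. For each $s\in[0,1]$ there are measurements on $B$, depending only on $f$ and $f(V)$, that recover $V$ with mean error at most $2\cdot2^{-s[\log J-H_{1/(1+s)}(V|B)]}$.
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. Otherwise put $\alpha=1/(1+s)$ and $X_j=\sum_{v:f(v)=j}\omega_v^\alpha$. In bin $j$, use the operators $\mathsf D_{X_j}(\omega_v^\alpha)$ with $f(v)=j$, completed arbitrarily to a POVM. Put $Y_v=X_{f(v)}-\omega_v^\alpha$. By \eqref{eq:tilting}, the error is
\[
 \sum_v\Tr\bigl[\omega_v\mathsf D_{\omega_v^\alpha+Y_v}(Y_v)\bigr]\le2\sum_v\Tr[\omega_v^\alpha Y_v^s].
\]
We have $\E Y_v\le J^{-1}\sum_{v'}\omega_{v'}^\alpha$, and $x^s$ is operator concave and operator monotone. The mean error is therefore at most $2J^{-s}\Tr(\sum_v\omega_v^\alpha)^{1+s}$.
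\end{proof}

\subsection{Secrecy}

The following lemma is a version for random functions of the multipartite estimates in \cite{CW,CGB}. For $|P|=1$ it is due to Dupuis \cite{Dupuis}.

\begin{lemma}[Privacy amplification by local functions]
\label{lem:secrecy}
Let $\omega^{V_PZ}$ be classical on $V_P$. Let $h_i:\mathcal V_i\to[L_i]$, $i\in P$, be independent uniformly random functions, and put $O_i=h_i(V_i)$. Then
\[
 \E\,d\bigl(\omega^{O_PZ},\pi\otimes\omega^Z\bigr)\le2^{|P|-1}
 \sum_{\emptyset\ne S\subseteq P}\ \min_{0\le t\le1/2}2^{-t[\wH_{1/(1-t)}(V_S|Z)-\sum_{i\in S}\log L_i]}.
\]
\end{lemma}

\begin{proof}
Put $\xi_i(v_i)=L_i\mathbf 1\{h_i(v_i)=1\}-1$, $\xi_S(v_S)=\prod_{i\in S}\xi_i(v_i)$ and $L_S=\prod_{i\in S}L_i$. All values of $O_P$ contribute equally to the expectation. Expanding the product gives
\begin{equation}
 2\,\E\,d\bigl(\omega^{O_PZ},\pi\otimes\omega^Z\bigr)
 =\E\Bigl\|\sum_{v_P}\Bigl(\prod_{i\in P}(1+\xi_i(v_i))-1\Bigr)\omega_{v_P}\Bigr\|_1
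 \le\sum_{\emptyset\ne S\subseteq P}\E\Bigl\|\sum_{v_S}\xi_S(v_S)\omega_{v_S}\Bigr\|_1,
 \label{eq:expand}
\end{equation}
where $\omega_{v_S}$ are the blocks of $\omega^{V_SZ}$.

Fix $S$ and abbreviate $v_S$ to $v$. The variables $\xi_S(v)$ are orthogonal for distinct $v$, and they satisfy $\E|\xi_S(v)|\le2^{|S|}$ and $\E\xi_S(v)^2\le L_S$. Hence, for arbitrary matrices $X_v$,
\[
 \E\Bigl\|\sum_v\xi_S(v)X_v\Bigr\|_1\le2^{|S|}\sum_v\|X_v\|_1,\qquad
 \E\Bigl\|\sum_v\xi_S(v)X_v\Bigr\|_2^2\le L_S\sum_v\|X_v\|_2^2.
\]
Put $\beta=1/(1-t)$. The Riesz--Thorin theorem for Schatten norms \cite{PX}, with interpolation parameter $2t$, gives
\[
 \Bigl(\E\Bigl\|\sum_v\xi_S(v)X_v\Bigr\|_\beta^\beta\Bigr)^{1/\beta}
 \le2^{|S|}L_S^t\Bigl(\sum_v\|X_v\|_\beta^\beta\Bigr)^{1/\beta}.
\]
For a full-rank state $\sigma$, H\"older's inequality gives $\|Y\|_1\le\|\sigma^{-t/2}Y\sigma^{-t/2}\|_\beta$. Take $X_v=\sigma^{-t/2}\omega_v\sigma^{-t/2}$, apply Jensen's inequality, and optimize over $\sigma$. The term indexed by $S$ in \eqref{eq:expand} is then at most $2^{|S|}L_S^t\,2^{-t\wH_\beta(V_S|Z)}$.
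\end{proof}

\subsection{Selection of a deterministic code}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Put $\gamma=\gamma_K$, $k_0=K+|\fS|$, $c_0=2^{K-1}b_K^{K/2}$ and $\kappa_K=8c_0/\gamma$. Let $\cA_i=[b_K\ell N_i]$. Choose independent uniformly random functions
\[
 h_i=(g_i,f_i):\mathcal V_i\longrightarrow\cA_i\times[J_i].
\]
Independently draw $(U,V,X)\sim p$, and write $O_i=h_i(V_i)$, with values $o_i=(a_i,j_i)$. Let $\mu$ be the law of $(h,U,O)$. Let $\nu$ be the law with the same $(h,U)$ marginal under which $O$ is uniform and independent of $(h,U)$.

Apply Lemma~\ref{lem:secrecy} with $Z=V_{P^c}CU$, and then process $V_{P^c}$ into $O_{P^c}$. For every adversary, this gives
\begin{equation}
 \E_h\,d\bigl(\omega^{OCU},\pi^{O_P}\otimes\omega^{O_{P^c}CU}\bigr)\le c_0\delta_{C,P}.
 \label{eq:hashed}
\end{equation}
For the adversary $(\emptyset,[K])$, the hypothesis of the theorem now yields $d(\mu,\nu)\le c_0/c\le\gamma/2$.

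To each $(h,u,o)$ of positive $\mu$-probability, associate the input distribution of $X$ conditioned on $(h,u,o)$. Let $\rho_{h,u,o}$ be its output. We attach $k_0$ nonnegative quantities to this triple.

\emph{Receivers.} Receiver $i$ applies the measurement of Lemma~\ref{lem:reliability}, with side information $B_iU$, function $f_i$ and the optimal $s$. It then applies $g_i$ to its estimate. Since $U$ is classical, this is a POVM on $B_i$ that depends only on $(h,u,j_i)$. The $i$th quantity is the probability that the outcome on $\rho_{h,u,o}$ differs from $a_i$. Its $\mu$-mean is at most $2\epsilon_i$. If $H(V_i|B_iU)=0$, the conditional states of $B_iU$ have orthogonal supports. In that case we use a perfect measurement, and the mean is zero.

\emph{Adversaries.} Let $\theta_{h,u,o_{P^c}}$ be the state of $C$ conditioned only on $(h,u,o_{P^c})$, chosen arbitrarily on null events. The quantity for $(C,P)$ is $d(\rho^C_{h,u,o},\theta_{h,u,o_{P^c}})$. Let $\mu'$ be obtained from $\mu$ by making $O_P$ uniform and independent of the other variables. Then
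\[
 \tfrac12\sum\mu\,\|\rho^C-\theta\|_1\le\tfrac12\sum\|\mu\rho^C-\mu'\theta\|_1+d(\mu,\mu').
\]
The first term on the right is the left side of \eqref{eq:hashed}, and the second is no larger. So this quantity has $\mu$-mean at most $2c_0\delta_{C,P}$.

Call $(h,u,o)$ \emph{good} if it has positive $\mu$-probability and none of the $k_0$ quantities exceeds $2k_0/\gamma$ times its mean. By Markov's inequality, the good triples have $\mu$-probability at least $1-\gamma/2$. Their $\nu$-probability is therefore at least $1-\gamma$. Under $\nu$, the tuple $a$ is uniform given $(h,u,j)$. Hence we can fix $(h,u,j)$ so that
\[
 G=\{a:(h,u,(a,j))\text{ is good}\}
\]
has density at least $1-\gamma$.

The measurements are now fixed, and each $\theta$ depends only on $a_{P^c}$. Lemma~\ref{lem:compose} gives a code with $e_i\le4k_0\epsilon_i/\gamma\le c\epsilon_i$ and $\Delta_{C,P}\le8k_0c_0\delta_{C,P}/\gamma=c\delta_{C,P}$. A quantity of mean zero vanishes on $G$, which proves the last assertion.
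\end{proof}

The resulting encoder uses private randomness, but the code needs no shared randomness.

\subsection{Rate selection and exponents}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the exponents. Choose $n$-types $p_n\to p$ supported within the support of $p$. Let $(U^n,V^n,X^n)$ be uniform on the type class of $p_n$, and let $\omega_n$ be the induced state for $W^{\otimes n}$. If $D(p\|q)<\infty$, the standard lower bound on the size of a type class gives
\[
 \omega_n\le2^{nD(p_n\|q)+O(\log n)}\,\omega_q^{\otimes n}=2^{nD(p\|q)+o(n)}\,\omega_q^{\otimes n}.
\]
Apply Theorem~\ref{thm:oneshot} to $\omega_n$, with $J_i=\lceil2^{nr_i}\rceil$. Here $\ell=O(n)$, and $c$ does not depend on $n$. By \eqref{eq:domination} and additivity,
\[
 \epsilon_i\le2^{-n\{s[r_i-H_{1/(1+s)}(V_i|B_iU)_{\omega_q}]-D(p\|q)\}+o(n)}.
\]
In the same way, each term of $\delta_{C,P}$ decays with at least the exponent in braces in \eqref{eq:exp-secrecy}. Taking $q=p$ and small $t>0$ shows that $\delta_{\emptyset,[K]}\to0$, because $\sum_{i\in S}(R_i+r_i)<H(V_S|U)$. The code therefore exists for large $n$. The parameters $q,s,t$ enter only these estimates, so they can be optimized separately for each term. This proves \eqref{eq:exp-error} and \eqref{eq:exp-secrecy}.

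Under \eqref{eq:region}, take $r_i=H(V_i|B_iU)+\tau$ with $\tau>0$ so small that
\[
 \sum_{i\in S}(R_i+r_i)<H(V_S|V_{P^c}CU)
\]
for all adversaries and all nonempty $S\subseteq P$. This includes the adversary $(\emptyset,[K])$. With $q=p$ and small $s,t>0$, all exponents are positive.

Finally, suppose that only the receivers in $T\subseteq[K]$ have positive rates. Regard the other outputs as part of the environment, discard their auxiliaries, and replace each $P$ by $P\cap T$. Adversaries with $P\cap T=\emptyset$ have zero leakage and are omitted. Since $H(V_S|V_{T\setminus P}CU)\ge H(V_S|V_{P^c}CU)$, the result for $|T|$ receivers applies.
\end{proof}

\subsection{Mutual confidentiality and cardinality bounds}

\begin{proof}[Proof of Corollary~\ref{cor:mutual}]
Put $C_i=B_{-i}E$. Condition \eqref{eq:mutual} is \eqref{eq:region} for the adversary $(C_i,\{i\})$. The conditions for $(\emptyset,[K])$ follow by summation, because $H(V_S|U)\ge\sum_{i\in S}H(V_i|V_{-i}C_iU)$.

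For the alphabets, we extend the convexity argument of \cite{BGSS}. Given $U=u$, the $i$th rate bound is
\[
 F_i=H(VC_i)-H(V_{-i}C_i)-H(V_iB_i)+H(B_i).
\]
Fix $j$. Vary the law of $V_j$ within its support, keeping $p(v_{-j},x|v_j)$ and $p_X$ fixed. The admissible laws form a polytope whose vertices have at most $|\mathcal X|$ nonzero entries.

On this polytope, the last term of $F_i$ is constant. The first entropy and exactly one of the two subtracted entropies contain $V_j$, and their difference is linear. The other subtracted entropy is concave. Thus every $F_i$ is convex. Decompose the law of $V_j$ into vertices and append the vertex label to $U$. No averaged bound decreases, and no support grows. Do this for $j=1,\dots,K$, and relabel the symbols separately for each $u$. This gives $|\mathcal V_j|\le|\mathcal X|$.

The averaged vector of bounds lies in the convex hull of finitely many vectors $(F_1,\dots,F_K)$. Move it in the direction $(1,\dots,1)$ until it reaches the boundary of this hull in $\mathbb R^K$. It then lies in a supporting hyperplane, and Carath\'eodory's theorem represents it with at most $K$ values of $U$.
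\end{proof}

\section{Equivalence of the criteria, regularized capacity, and unknown channels}
\label{sec:capacity}

\subsection{Conversion of arbitrary codes}

The selector does not depend on how the good tuples were found. It therefore applies to every code, including codes whose rates lie outside \eqref{eq:region}.

\begin{theorem}[From average to worst case]
\label{thm:convert}
Consider any code for a broadcast channel with classical or quantum inputs. Let its message sizes be $N_i'$ and its average parameters be $\bar e_i'$ and $\bar\Delta'_{C,P}$. Put $\ell'=\lceil\log(2N_1'\cdots N_K')\rceil$. Then the same channel has a code with
\[
 N_i\ge\frac{N_i'}{2b_K\ell'},\qquad e_i\le c\,\bar e_i',\qquad\Delta_{C,P}\le c\,\bar\Delta'_{C,P},
\]
where $c=\kappa_K(K+|\fS|)$.
\end{theorem}

\begin{proof}
Take $N_i=\max\{1,\lfloor N_i'/(b_K\ell')\rfloor\}$ and $\cA_i=[N_i']$. If $N_i'<b_K\ell'$, use $\cA_i=[N_i']\times[b_K\ell']$ instead, with a second coordinate that the encoder ignores. Such a receiver has $N_i=1$ and need not decode.

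Let $\theta^{C,P}_{a_{P^c}}$ be the average of $\rho_a^C$ over $a_P$. Let $G$ consist of the tuples for which each decoding error of the original code, and each distance $d(\rho_a^C,\theta^{C,P}_{a_{P^c}})$, is at most $(K+|\fS|)/\gamma_K$ times its average. Markov's inequality shows that $G$ has density at least $1-\gamma_K$. The construction of Lemma~\ref{lem:compose} gives the required code.
\end{proof}

For $n$-block codes of bounded rate, the loss is $\log n+O(1)$ bits per message. Consequently, the attainable combinations of rates, error exponents and trace-secrecy exponents are the same under average and worst-case criteria.

\subsection{Regularized capacity}

Let $\mathcal R(W)$ be the union over $p$ of the regions \eqref{eq:region}, with the stated convention for zero rates. For a channel with quantum inputs, take the union also over finite families of input states. The next statement extends the two-receiver formulas of \cite{BGSS}.

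\begin{corollary}[Regularized capacity]
For every memoryless broadcast channel $W$ and every secrecy structure, the closures of the weakly achievable and the worst-case achievable sets both equal
$\overline{\bigcup_{n\ge1}n^{-1}\mathcal R(W^{\otimes n})}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}, applied to blocks, shows that the union is worst-case achievable. Conversely, let $R$ be weakly achievable. Take $U$ constant and $V_i=M_i$, and let the encoder define the input. Fano's inequality and weak secrecy give, for $S\subseteq P$,
\[
 H(M_S|M_{P^c}C^n)-\sum_{i\in S}H(M_i|B_i^n)\ge n\sum_{i\in S}R_i-o(n).
\]
Hence $n(1-\tau)R\in\mathcal R(W^{\otimes n})$ for every $\tau\in(0,1)$ and all large $n$.
\end{proof}

\subsection{Compound channels}

The one-shot theorem also applies when the channel is only known to lie in a given set. The treatment of mixtures by R\'enyi entropies below follows \cite{Mosonyi}.

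\begin{theorem}[Compound inner bound]
Let $\mathcal W$ be a nonempty, possibly infinite set of cq channels with a common input alphabet and common output spaces. Fix $p$. Suppose that positive rates satisfy
\[
 \sum_{i\in S}\Bigl[R_i+\sup_{W\in\mathcal W}H(V_i|B_iU)\Bigr]<\inf_{W\in\mathcal W}H(V_S|V_{P^c}CU)
 \qquad\text{for all }(C,P)\in\fS,\ \emptyset\ne S\subseteq P.
\]
Then one sequence of codes with these rates has exponentially small maximal errors and semantic leakages on $W^{\otimes n}$, uniformly over $W\in\mathcal W$.
\end{theorem}

\begin{proof}
By continuity we may assume that $\mathcal W$ is compact. The channels $W^{\otimes n}$ are symmetric tensors over a fixed real vector space, so their span has dimension $D_n=n^{O(1)}$. Choose a basis $W_1^{\otimes n},\dots,W_{D_n}^{\otimes n}$ among them with maximal absolute determinant. By Cramer's rule, every $W\in\mathcal W$ satisfies
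\[
 W^{\otimes n}=\sum_k\lambda_kW_k^{\otimes n},\qquad|\lambda_k|\le1.
\]
Let $\overline W$ choose $k$ uniformly and apply $W_k^{\otimes n}$. It reveals $k$ to every adversary other than $(\emptyset,[K])$, but not to the decoders. By linearity and the triangle inequality, each error and leakage on $W^{\otimes n}$ is at most $D_n$ times its value on $\overline W$.

Use the law $p^{\otimes n}$ for $\overline W$, and let $\frac12\le\alpha<1<\beta\le2$. We have
\begin{align*}
 H_\alpha(V_i^n|B_i^nU^n)&\le\log D_n+n\sup_W\wH_\alpha(V_i|B_iU),\\
 \wH_\beta(V_S^n|V_{P^c}^nC^nU^nk)&\ge n\inf_W\wH_\beta(V_S|V_{P^c}CU).
\end{align*}
The first bound follows from $H_\alpha\le\wH_\alpha$, additivity, and the inequality $\Tr(X+Y)^\alpha\le\Tr X^\alpha+\Tr Y^\alpha$ for $X,Y\ge0$. For the second, take $\sigma=D_n^{-1}\sum_k\ketbra k\otimes\sigma_k^{\otimes n}$ in the definition of $\wH_\beta$.

Choose $J_i=\lceil2^{nr_i}\rceil$, with $r_i$ slightly larger than $\sup_WH(V_i|B_iU)$. By uniform convergence as $\alpha,\beta\to1$, all $\epsilon_i$ and $\delta_{C,P}$ in Theorem~\ref{thm:oneshot} are exponentially small. The polynomial factor $D_n$ does not change this.
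\end{proof}

\section{Applications to basis-deterministic quantum broadcast channels}
\label{sec:applications}

Throughout this section the secrecy structure is mutual confidentiality, and $\Delta_i$ denotes the leakage to $(B_{-i}E,\{i\})$. Encoders may use arbitrary quantum states, including states entangled across channel uses.

Fix an orthonormal basis $\{\ket{y_i}\}$ of each $B_i$. Call a quantum channel $\mathcal N:A\to B_1\cdots B_KE$ \emph{basis-deterministic} if its input space is an orthogonal sum $\bigoplus_{y\in\cY}\mathcal H_y$ of nonzero subspaces, indexed by label tuples, such that every state on $\mathcal H_y$ gives the receivers the state $\ket y=\ket{y_1}\cdots\ket{y_K}$. The system $E$ may be the whole Stinespring environment or any part of it.

This class contains deterministic classical channels with an arbitrary quantum eavesdropper. It also contains the coherent deterministic channels of \cite{BGSS}, even when they are followed by correlated dephasing $\ket y\mapsto\ket y\ket{\phi_y}^E$.

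\subsection{A single-letter capacity region}

Let $Y_i$ denote the outcome of measuring $B_i$ in the distinguished basis.

\begin{theorem}[Capacity of a basis-deterministic channel]
\label{thm:det}
Under both the weak and the worst-case criteria, the mutually confidential capacity region of a basis-deterministic channel is
\[
 \bigcup_{\rho^A}\bigl\{R:\ 0\le R_i\le H(Y_i|Y_{-i}E)_{\mathcal N(\rho)}\text{ for all }i\bigr\}.
\]
\end{theorem}

\begin{proof}
\emph{Achievability.} Let $\Pi_y$ project onto $\mathcal H_y$. A Stinespring isometry maps $\mathcal H_y$ to vectors of the form $\ket y\otimes\ket\phi$. Hence $\rho$ and $\sum_y\Pi_y\rho\Pi_y$ give the same state on $YE$. Send the normalized state $\Pi_y\rho\Pi_y$ with probability $\Tr\Pi_y\rho$, and take $V_i=Y_i$ with $U$ constant. The right side of \eqref{eq:mutual} is then $H(Y_i|Y_{-i}E)$.

\emph{Converse.} Consider any state on $BZ$, with purifying system $F$, and let $Y$ be the outcome of a basis measurement on $B$. Conditioned on $Y$, the state of $ZF$ is pure. Therefore
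\[
 H(Y|Z)\ge H(Y|ZF)=H(Y)-H(B).
\]
Apply this for each value of a classical variable $M$, and use $H(B)\le H(Y)$. We obtain
\[
 I(M;B)\le I(M;Y)+H(Y|ZM)\le I(M;Z)+H(Y|Z).
\]
For a sequence of codes meeting the weak criterion, take $M=M_i$, $B=B_i^n$ and $Z=Y_{-i}^nE^n$. Secrecy, independence of the messages and data processing give $I(M_i;Z)=o(n)$. Fano's inequality, strong subadditivity and concavity of conditional entropy now yield
\[
 \log N_i\le H(Y_i^n|Y_{-i}^nE^n)+o(n)\le nH(Y_i|Y_{-i}E)_{\mathcal N(\bar\rho_n)}+o(n).
\]
Here $\bar\rho_n$ is the input state averaged over messages and positions, which is the same for all $i$. Pass to a convergent subsequence of $\bar\rho_n$. The union in the theorem is closed by compactness.
\end{proof}

\subsection{Finite blocklength}

For a distribution $p$ on $\cY$, put $F_i(p)=H(Y_i|Y_{-i})_p$. When the environment is not observed, Theorem~\ref{thm:oneshot} is optimal to within $O(\log n)$ bits in the following sense.

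\begin{theorem}[Logarithmic gap]
Let $\mathcal N$ be basis-deterministic, with $E$ trivial, and let $n\ge2$.
\begin{enumerate}
\item There is a constant $a$, depending only on $K$ and $|\cY|$, such that every $n$-type $p$ on $\cY$ admits an $n$-block code with
\[
 e_i=0,\qquad\Delta_i\le1/n,\qquad\log N_i\ge nF_i(p)-a\log n\qquad\text{for all }i.
\]
\item If an $n$-block code satisfies $\sum_i(\bar e_i+2\bar\Delta_i^{1/2})\le1-\zeta$ with $\zeta>0$, then some $n$-type $p$ satisfies
\[
 \log N_i\le nF_i(p)+|\cY|\log(n+1)+2\log(3K/\zeta)\qquad\text{for all }i.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Achievability.} Fix one input state in each $\mathcal H_y$. Let $Y^n$ be uniform on the type class of $p$. Take $V_i=Y_i^n$, $J_i=1$ and $N_i=\lceil n^{-a}2^{nF_i(p)}\rceil$. Receivers with $N_i=1$ are merged into the environment, as before.

The adversary for message $i$ observes exactly $Y_{-i}^n$. Given this word, $Y_i^n$ is uniform on a set of fixed size $T_i\ge(n+1)^{-|\cY|}2^{nF_i(p)}$. Its conditional entropy $\wH_2$ is therefore $\log T_i$. Each $V_S$ is uniform on its support, so $\wH_2(V_S)=H(V_S)\ge\sum_{i\in S}\log T_i$.

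Every remaining receiver satisfies $\ell N_i/T_i\le2\ell(n+1)^{|\cY|}n^{-a}$, with $\ell=O(n)$. Taking $t=\frac12$ and $a$ large makes every $c\,\delta_{C,P}$ at most $1/n$. Since $H(V_i|B_i^n)=0$, Theorem~\ref{thm:oneshot} gives the claim.

\emph{Converse.} Put $\lambda=(\zeta/3K)^2$. Call $y^n\in\cY^n$ \emph{$i$-poor} if its type $p$ satisfies
\[
 (n+1)^{|\cY|}2^{nF_i(p)}\le\lambda N_i.
\]
For uniform messages, let $w_i$ be the probability that the measured output $Y^n$ is $i$-poor.

Fix $i$. For $z=y_{-i}^n$, let $\Gamma_z$ project onto the words $y_i^n$ for which $(y_i^n,z)$ is $i$-poor. Each type contributes at most $2^{nF_i(p)}$ words, so $\Tr\Gamma_z\le\lambda N_i$. Define
\[
 \phi(m,z)=\min\{1,\Tr\Lambda^{(i)}_{m_i}\Gamma_z\}.
\]
If $M_i$ were independent of $(M_{-i},z)$, the mean of $\phi$ would be at most $\lambda$. Its actual mean is therefore at most $\lambda+\bar\Delta_i$.

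Let $\sigma_{m,z}$ be the subnormalized state of $B_i^n$ for message tuple $m$ and outcome $z$. Suppressing indices, $1-\bar e_i=\E_m\sum_z\|\Lambda^{1/2}\sigma^{1/2}\|_2^2$. Moreover,
\[
 \|\Lambda^{1/2}\Gamma\sigma^{1/2}\|_2^2\le\phi\Tr\sigma,\qquad
 \|\Lambda^{1/2}(I-\Gamma)\sigma^{1/2}\|_2^2\le\Tr[(I-\Gamma)\sigma].
\]
The triangle inequality gives $\sqrt{1-\bar e_i}\le(\lambda+\bar\Delta_i)^{1/2}+\sqrt{1-w_i}$. Consequently,
\[
 w_i\le\bar e_i+2\bar\Delta_i^{1/2}+2\sqrt\lambda.
\]
Summing over $i$ gives $\sum_iw_i\le1-\zeta/3$. Since $Y^n\in\cY^n$ almost surely, some word in $\cY^n$ is not $i$-poor for any $i$. Its type has the required property.
\end{proof}

\subsection{The Blackwell channel with many receivers}

Let each receiver hold a qubit. Consider the isometry that maps $\ket0$ to $\ket{0\cdots0}$, and maps $\ket i$, for $i\in[K]$, to the basis vector with a single $1$ at receiver $i$. For $K=2$ this is the coherent Blackwell channel.

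\begin{corollary}
The mutually confidential sum capacity of this channel, under either criterion, is $K\log\varphi_K$. Here $\varphi_K>1$ is the solution of $\varphi^{-1}+\varphi^{-K}=1$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:det}, we must maximize $\sum_i(p_0+p_i)h_2(p_i/(p_0+p_i))$. This function is concave and symmetric, so we may take $p_1=\dots=p_K$. With $\tau=p_1/(p_0+p_1)$, its value is $Kh_2(\tau)/(1-\tau+K\tau)$. Nonnegativity of the relative entropy from $(1-\tau,\tau)$ to $(\varphi_K^{-1},\varphi_K^{-K})$ gives $h_2(\tau)\le(1-\tau+K\tau)\log\varphi_K$. Equality holds at $\tau=\varphi_K^{-K}$.
\end{proof}

For $K=2$ this recovers the golden-ratio value found in \cite{BGSS}.

\section{Discussion}

Non-signalling selection does for several confidential messages what expurgation does for one. It requires only that a fixed large fraction of the index tuples be good. For this reason, the failure of the bin indices to be exactly uniform does not enter the error bounds, and each receiver and adversary keeps its own exponent.

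Several questions remain. Our constants grow as $2^{O(K^3)}$ and are large even for $K=2$. Constant factors do not affect exponents, but they prevent a sharp second-order analysis for noisy channels at fixed error. Our encoder differs from the likelihood selector of \cite{BGSS}, and we make no finite-block claim for that selector. We have not shown that \eqref{eq:exp-error} and \eqref{eq:exp-secrecy} are optimal for general broadcast channels. Finally, the selector is obtained by an existence argument, and an efficiently samplable version would be useful.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner. Broadcast channels with confidential messages. \emph{IEEE Trans. Inf. Theory} 24, 1978.

\bibitem{LMSY} R.~Liu, I.~Mari\'c, P.~Spasojevi\'c and R.~D. Yates. Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions. \emph{IEEE Trans. Inf. Theory} 54, 2008.

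\bibitem{BMS} I.~Bjelakovi\'c, J.~Mohammadi and S.~Sta\'nczak. Strong secrecy and stealth for broadcast channels with confidential messages. arXiv:1510.09091.

\bibitem{BGSS} P.~Belzig, S.~Ghosal, F.~Salek and G.~Smith. Quantum broadcast channels with mutually confidential messages. arXiv:2609.26750.

\bibitem{TBR} A.~Tikku, M.~Berta and J.~M. Renes. Non-additivity in classical-quantum wiretap channels. arXiv:2002.06580.

\bibitem{HLL} M.~Huang, Y.~Liu and Y.~Liu. Sub-optimality of Marton's inner bound for the two-receiver broadcast channel. arXiv:2608.19869.

\bibitem{SS} F.~Salek and G.~Smith. A single-letter characterization of the broadcast channel capacity region. arXiv:2612.20853.

\bibitem{SW} I.~Savov and M.~M. Wilde. Classical codes for quantum broadcast channels. \emph{IEEE Trans. Inf. Theory} 61, 2015.

\bibitem{RSW} J.~Radhakrishnan, P.~Sen and N.~Warsi. One-shot Marton inner bound for classical-quantum broadcast channel. \emph{IEEE Trans. Inf. Theory} 62, 2016.

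\bibitem{HM} M.~Hayashi and R.~Matsumoto. Universally attainable error and information exponents, and equivocation rate for the broadcast channels with confidential messages. arXiv:1104.4285.

\bibitem{SHF} F.~Salek, M.-H. Hsieh and J.~R. Fonollosa. Publicness, privacy and confidentiality in the single-serving quantum broadcast channel. arXiv:1903.04463.

\bibitem{BJS} H.~Boche, G.~Jan{\ss}en and S.~Saeedinaeeni. Universal superposition codes: Capacity regions of compound quantum broadcast channel with confidential messages. \emph{J. Math. Phys.} 61, 2020.

\bibitem{WCY} T.~Welling, R.~A. Chou and A.~Yener. One-shot secret sharing with monotone access structures over classical-quantum broadcast channels. arXiv:2604.02275.

\bibitem{BTV} M.~Bellare, S.~Tessaro and A.~Vardy. Semantic security for the wiretap channel. In \emph{Advances in Cryptology (CRYPTO)}, 2012.

\bibitem{GCP} Z.~Goldfeld, P.~Cuff and H.~H. Permuter. Semantic-security capacity for wiretap channels of type II. arXiv:1509.03619.

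\bibitem{Willems} F.~M.~J. Willems. The maximal-error and average-error capacity region of the broadcast channel are identical: A direct proof. \emph{Probl. Control Inf. Theory} 19, 1990.

\bibitem{Barrett} J.~Barrett, N.~Linden, S.~Massar, S.~Pironio, S.~Popescu and D.~Roberts. Non-local correlations as an information theoretic resource. arXiv:quant-ph/0404097.

\bibitem{Dukes} P.~J. Dukes. Rational decomposition of dense hypergraphs and some related eigenvalue estimates. \emph{Linear Algebra Appl.} 436, 2012.

\bibitem{RR} J.~M. Renes and R.~Renner. Noisy channel coding via privacy amplification and information reconciliation. \emph{IEEE Trans. Inf. Theory} 57, 2011.

\bibitem{YAG} M.~H. Yassaee, M.~R. Aref and A.~Gohari. Achievability proof via output statistics of random binning. \emph{IEEE Trans. Inf. Theory} 60, 2014.

\bibitem{CL} H.-C. Cheng and P.-C. Liu. Error exponents for quantum packing problems via an operator layer cake theorem. arXiv:2507.06232, version of June 2026.

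\bibitem{Dupuis} F.~Dupuis. Privacy amplification and decoupling without smoothing. arXiv:2105.05342.

\bibitem{CW} P.~Colomer and A.~Winter. Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks. arXiv:2304.12114.

\bibitem{CGB} H.-C. Cheng, L.~Gao and M.~Berta. Quantum broadcast channel simulation via multipartite convex splitting. arXiv:2304.12056.

\bibitem{CaiLam} N.~Cai and K.~Y. Lam. How to broadcast privacy: Secret coding for deterministic broadcast channels. In \emph{Numbers, Information and Complexity}, Kluwer, 2000.

\bibitem{Tomamichel} M.~Tomamichel. \emph{Quantum Information Processing with Finite Resources}. Springer, 2016.

\bibitem{Winter} A.~Winter. Tight uniform continuity bounds for quantum entropies. \emph{Commun. Math. Phys.} 347, 2016.

\bibitem{Dalai} M.~Dalai. Lower bounds on the probability of error for classical and classical-quantum channels. \emph{IEEE Trans. Inf. Theory} 59, 2013.

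\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{PX} G.~Pisier and Q.~Xu. Non-commutative $L^p$-spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~2, North-Holland, 2003.

\bibitem{Mosonyi} M.~Mosonyi. Coding theorems for compound problems via quantum R\'enyi divergences. \emph{IEEE Trans. Inf. Theory} 61, 2015.

\end{thebibliography}
\endgroup

\end{document}
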